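# A SHORT PROOF OF FINITE CONVERGENCE FOR THE LUO–BERTSIMAS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Bertsimas solve state-constrained separated continuous linear programs through a sequence of quadratic programs. Their main theorem states that the algorithm stops after finitely many iterations. It assumes piecewise linear and piecewise constant data, continuous right-hand sides in the constraints on the state, and a finite optimal value. We give a short proof under the same assumptions. Solutions are viewed as polygonal paths whose cost is a planar area plus a linear term. If the same constraints are tight at two corners of a suitably reduced path, then sliding the later corner along an earlier edge lowers the cost. This bounds the number of corners without any decomposition into extreme points and rays. We also recover the absence of a duality gap, the existence of a piecewise linear dual optimum, and the existence of a piecewise constant optimal control whenever the primal optimum is attained.

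**Key words.** continuous linear programming, state constraints, finite convergence, strong duality, quadratic programming

**AMS subject classifications.** 49M37, 49N15, 90C20, 90C34

**1. Introduction.** Continuous linear programs go back to Bellman [2]. Anderson [1] singled out the *separated* ones as models of job-shop scheduling, and Luo and Bertsimas [4] enlarged that class to the following *state-constrained* problem:

$$
\begin{aligned}
(SCSCLP)\quad \text{minimize }\ &\int_0^T \big(c(t)'u(t)+g(t)'y(t)\big)\,dt\\
\text{s.t. }\ &\int_0^t Gu(s)\,ds+Ey(t)=a(t),\\
&Hu(t)\le b(t),\quad Fy(t)\le h(t),\quad u(t)\ge 0,\qquad t\in[0,T].
\end{aligned}
$$

The control $u$ and the state $y$ are bounded Borel functions. Throughout, $a,c,h$ are piecewise linear, $a,h$ are continuous, $b,g$ are piecewise constant, and the optimal value is finite (Assumption 1 below). The feasible set may be unbounded, and the optimal value need not be attained.

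**Related literature.** For separated programs with bounded controls, Pullan [6, 7, 8] developed an algorithm, a duality theory, and results on the form of optimal solutions. The dual problem and the lower-bounding discretization used below originate in [6]. Luo and Bertsimas [4] adapted them to $(SCSCLP)$ and proposed Algorithm $\mathcal A$, which treats the switching times as variables. Their main result [4, Theorem 5] is its finite termination, from which they derive structural and duality results [4, Theorems 6 and 7].

For data that are affine on the whole horizon, Weiss [12] and Shindin and Weiss [11] later gave finite simplex-type algorithms. In that setting, Shindin and Weiss [10] proved strong duality under a Slater-type condition. They also studied optimal solutions through the concavity of one scalar function of the cumulative control, which is close to the planar picture used here. We know of no earlier proof that Algorithm $\mathcal A$ terminates other than the one in [4].

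**Objective and contributions.** Our objective is a simpler proof of that theorem under its original hypotheses. We keep the outline of [4]: the cost decreases strictly, the subproblems have bounded size, and each subproblem has finitely many KKT values. The descent direction and the idea of moving a single breakpoint are also from [4]. The simplifications are these.

1. The bound on the size of the subproblems is the hard part of [4]. There, each piece of a solution is resolved into generalized extreme points and rays, the rays are controlled by a limiting argument, and the extreme points are ranked. Zero-length intervals are counted separately. We replace all of this by one pigeonhole argument (Lemma 6), in which the improving direction is *an earlier edge of the solution itself*.
2. The explicit primal and dual perturbations that [4] uses for zero-length intervals are replaced by a convex combination (Lemma 1) and an inequality between two linear programs (Lemma 5).
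3. The cost comparisons all follow from one area formula, (3).

The termination proof quotes only the Frank–Wolfe existence theorem, and only to show that the subproblems have KKT points. As in [4], finding such a point counts as one step. We also prove the consequences drawn in [4]. One of them, the last sentence of [4, Theorem 7], is false if read literally. We give an example and prove the form of the statement that the argument in [4] addresses.

**Structure of the paper.** Section 2 contains the assumptions and weak duality. Sections 3–5 describe the operations of the algorithm, which is stated in section 6. Section 7 proves termination, and section 8 derives the consequences. Proposition 1 and section 5.3 are needed only for section 8.

**2. Assumptions and notation.** A prime denotes transposition, and $V(\cdot)$ denotes the optimal value of a problem. We put $U(t)=\int_0^t u(s)\,ds$. The following hypotheses are those of [4] and are in force throughout.

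ASSUMPTION 1. *There are times $0=\tau_0<\dots<\tau_m=T$ such that*

a) *on $[\tau_{k-1},\tau_k)$, the functions $a,c,h$ equal affine functions $a_k,c_k,h_k$, and $b,g$ equal constants $b_k,g_k$;*

b) *$a$ and $h$ are continuous;*

c) *$(SCSCLP)$ is feasible and $V(SCSCLP)>-\infty$.*

At $T$ we use the data of the last interval. The dual problem is

$$
\begin{aligned}
(SCSCLP^*)\quad \text{maximize }\ &-\int_0^T a'\,d\pi-\int_0^T b'\eta\,dt-\int_0^T h'\,d\xi\\
\text{s.t. }\ &c(t)-G'\pi(t)+H'\eta(t)\ge0,\quad \eta(t)\ge 0,\\
&E'\pi(t)+F'\xi(t)=\int_t^T g(s)\,ds,\qquad t\in[0,T).
\end{aligned}
$$

Here $\eta$ is bounded and Borel, $\pi$ has bounded variation, $\xi$ is nondecreasing and right continuous, and $\pi(T)=0$, $\xi(T)=0$. We recall weak duality from [4, 6].

PROPOSITION 1. *For feasible solutions of the two problems, the primal objective minus the dual objective equals*

$$
\int_0^T (c-G'\pi+H'\eta)'u\,dt+\int_0^T (b-Hu)'\eta\,dt+\int_0^T (h-Fy)'\,d\xi\ \ge\ 0. \tag{1}
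$$

*Proof.* As measures, $g\,dt=-E'd\pi-F'd\xi$. Since $a-Ey=GU$,

$$
\int_0^T g'y\,dt+\int_0^T a'\,d\pi=\int_0^T (GU)'\,d\pi-\int_0^T (Fy)'\,d\xi .
$$

Integration by parts, with $U(0)=0$ and $\pi(T)=0$, turns the first integral on the right into $-\int_0^T\pi'Gu\,dt$. Adding the remaining terms of the two objectives gives (1). □

**3. The quadratic programming subproblem.** We work in the space of triples $(t,U,y)$. For $k=1,\dots,m$, define a polyhedron of positions and a convex cone of displacements:

$$
\begin{aligned}
K_k&=\{(t,U,y):\ GU+Ey=a_k(t),\ Fy\le h_k(t)\},\\
C_k&=\{(t,U,y):\ t\ge0,\ U\ge0,\ HU\le t\,b_k\}.
\end{aligned}
$$

Together they involve $n=1+\dim u+\dim b+\dim h$ scalar inequalities.

A *chain* $z$ is a sequence of *vertices* $z_i=(t_i,U_i,y_i)$, $i=0,\dots,p$, with $U_0=0$, whose *edges* $e_i=z_i-z_{i-1}$ are divided into $m$ consecutive *blocks*. Block $k$ must run from time $\tau_{k-1}$ to time $\tau_k$, with its vertices in $K_k$ and its edges in $C_k$. Consecutive blocks share an end vertex. A vertex that is not an end of a block is *inner*. Subdividing an edge or deleting an inner vertex produces another chain.

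The *shape* of a chain is the list of the numbers of edges in its blocks. Its *partition* $P$ is the list of times $t_i$, divided into the same blocks. The first coordinate of a vector $e$ is its *duration* $\Delta(e)$. We write $\Delta_i=\Delta(e_i)$ and $z_{i-1/2}=(z_{i-1}+z_i)/2$. In a sum over edges, $k$ always denotes the block containing the edge.

The *cost* of a chain is

$$
f(z)=\sum_{i=1}^p\Big(c_k(t_{i-1/2})'(U_i-U_{i-1})+\Delta_i\,g_k'y_{i-1/2}\Big). \tag{2}
$$

The chains of a given shape form a polyhedron, on which $f$ is quadratic. Minimizing $f$ over it is the program $QP(|P|)$ of [4], whose variables $\hat v(t_i)$ are our $U_i-U_{i-1}$.

Define the linear form $\ell_k(t,U,y)=g_k'y-\dot c_k'U$. The $i$th term of (2) equals $c_k(t_i)'U_i-c_k(t_{i-1})'U_{i-1}+\Delta_i\ell_k(z_{i-1/2})$. Telescoping within each block gives

$$
f(z)=B(z)+\sum_{i=1}^p\Delta_i\,\ell_k(z_{i-1/2}), \tag{3}
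$$

where $B$ is a fixed linear function of the end vertices of the blocks. Apart from $B$, block $k$ contributes the signed area under its projection to the $(t,\ell_k)$ plane.

A chain is *proper* if every $\Delta_i$ is positive. Linear interpolation of $U$ and $y$ turns a proper chain into a feasible solution of $(SCSCLP)$ with piecewise constant control and cost $f(z)$.

LEMMA 1. *Every chain $z$ is a limit of proper chains of the same shape. In particular, $f(z)\ge V(SCSCLP)$.*

*Proof.* For any feasible $(u,y)$, the points $(\tau_k,U(\tau_k),y(\tau_k))$ form a chain with one edge in each block. Subdivide it into a proper chain $x$ with the shape of $z$. Then $(1-\epsilon)z+\epsilon x$ is a proper chain for $0<\epsilon\le1$. □

**3.1. KKT points.** A chain $z$ is a *KKT point* if $\nabla f(z)'(x-z)\ge0$ for every chain $x$ of the same shape. Since the constraints are linear, this is equivalent to the usual multiplier condition.

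The Frank–Wolfe theorem [3] states that a quadratic function bounded below on a nonempty polyhedron attains its infimum there. By Lemma 1, $f$ therefore has a minimizer among the chains of each shape, and a minimizer is a KKT point.

The next lemma is the part of Luo and Tseng [5, Lemma 3.1] that we need. We include the standard argument.

LEMMA 2. *Two KKT points with the same shape and the same tight inequalities have the same cost.*

*Proof.* Call them $z$ and $x$. The segment joining them can be extended slightly beyond both ends within the polyhedron. Hence the derivative of $s\mapsto f(z+s(x-z))$ vanishes at $s=0$ and at $s=1$. This derivative is affine, so it vanishes identically. □

**4. Deleting redundant vertices.** Within block $k$, we use the planar determinant

$$
e\wedge d=\Delta(e)\,\ell_k(d)-\ell_k(e)\,\Delta(d).
$$

LEMMA 3. *Moving an inner vertex $z_j$ to $z_j+d$ changes the cost by $\frac12(e_j+e_{j+1})\wedge d$. Deleting $z_j$ changes the cost by $\frac12\,e_j\wedge e_{j+1}$.*

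*Proof.* After cancellation, the terms of (3) that involve $z_j$ are

$$
\tfrac12(t_{j+1}-t_{j-1})\,\ell_k(z_j)-\tfrac12\,\ell_k(z_{j+1}-z_{j-1})\,t_j=\tfrac12(e_j+e_{j+1})\wedge z_j .
$$

This gives the first claim. For the second, take $d=e_{j+1}$. □

To *purify* a chain is to delete inner vertices one at a time, in any order, for as long as this can be done without raising the cost. This is Procedure $PURIFY$ of [4]. By Lemma 3, a purified chain satisfies

$$
e_j\wedge e_{j+1}>0\qquad\text{at every inner vertex } z_j. \tag{4}
$$

**5. Improving or certifying a chain.** One linear program either shows how to improve a chain or proves that its cost is optimal.

**5.1. The midpoint approximation.** Let $z$ be a chain with partition $P$. Consider the chains $w=(w_0,w_{1/2},w_1,\dots,w_p)$ that have twice as many edges as $z$ in each block and in which each $w_s$ has the same time $t_s$ as $z_s$. The linear program $AP(P)$ is to minimize

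$$
M(w)=B(w)+\sum_{i=1}^p\Delta_i\,\ell_k(w_{i-1/2})
$$

over these chains. If $(t_s,U_s,y_s)$ denotes $w_s$, undoing the telescoping gives the form used in [4]:

$$
M(w)=\sum_{i=1}^p\Big(c_k(t_{i-1})'(U_{i-1/2}-U_{i-1})+c_k(t_i)'(U_i-U_{i-1/2})+\Delta_i\,g_k'y_{i-1/2}\Big). \tag{5}
$$

The choice $w_s=z_s$ shows that

$$
V(AP(P))\le f(z). \tag{6}
$$

**5.2. A descent direction.** The *doubled chain* $\bar z$ is obtained by listing every vertex twice within each block. It has the same cost as $z$.

LEMMA 4. *If $V(AP(P))<f(z)$, then $\bar z$ is not a KKT point. Hence some chain of its shape costs strictly less than $z$.*

*Proof.* Take $w$ feasible for $AP(P)$ with $M(w)<f(z)$. In each block, renumbered as $z_0,\dots,z_q$, align $\bar z$ with a sequence $\bar w$ as follows:

$$
\begin{array}{ccccccccc}
\bar z:& z_0&z_0&z_1&z_1&z_2&\cdots&z_q&z_q\\
\bar w:& w_0&w_{1/2}&w_{1/2}&w_{3/2}&w_{3/2}&\cdots&w_{q-1/2}&w_q
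\end{array}
$$

The sequence $\bar w$ comes from $w$ by deleting and repeating inner vertices, so it is a chain with the shape of $\bar z$. So is $x^\epsilon=(1-\epsilon)\bar z+\epsilon\bar w$ for $0\le\epsilon\le1$. Within the block, put $\Delta_0=\Delta_{q+1}=0$ and

$$
S=\sum_{i=1}^q\Delta_i\ell_k(z_{i-1/2})=\sum_{i=0}^q\frac{\Delta_i+\Delta_{i+1}}2\,\ell_k(z_i),\qquad W=\sum_{i=1}^q\Delta_i\ell_k(w_{i-1/2}).
$$

The edge of $x^\epsilon$ corresponding to $e_i$ has duration $(1-\epsilon)\Delta_i$ and midpoint $(1-\epsilon)z_{i-1/2}+\epsilon w_{i-1/2}$. The edge corresponding to the two copies of $z_i$ has duration $\epsilon(\Delta_i+\Delta_{i+1})/2$ and midpoint $z_i+O(\epsilon)$. The contribution of the block to the sum in (3) is therefore

$$
(1-\epsilon)^2S+\epsilon(1-\epsilon)W+\epsilon S+O(\epsilon^2)=S+\epsilon(W-S)+O(\epsilon^2).
$$

Summing over the blocks and using the linearity of $B$, we get $f(x^\epsilon)=f(z)+\epsilon\,(M(w)-f(z))+O(\epsilon^2)$. □

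**5.3. A dual solution.** For partitions without repeated times, the following construction is that of [4, 6], written in terms of measures.

LEMMA 5. *If $V(AP(P))$ is finite, then $(SCSCLP^*)$ has a feasible solution that is affine on each $[t_{i-1},t_i)$ and has value at least $V(AP(P))$.*

*Proof.* Let $P^\circ$ be $P$ with repetitions removed. The program $AP(P^\circ)$ is feasible, by subdivision as in Lemma 1. Repeating vertices turns any of its feasible points into a feasible point of $AP(P)$ with the same value. Thus $V(AP(P))\le V(AP(P^\circ))<\infty$, and we may assume $P=P^\circ$.

Let $s$ range over $\frac12,1,\dots,p$, and put $v_s=U_s-U_{s-1/2}$. Define

$$
\hat c_{i-1/2}=c_k(t_{i-1}),\quad \hat c_i=c_k(t_i),\quad \hat g_{i-1/2}=\Delta_ig_k,\quad \hat g_i=0,\quad \hat b_{i-1/2}=\hat b_i=\tfrac12\Delta_ib_k .
$$

By (5), $AP(P)$ minimizes $\sum_s(\hat c_s'v_s+\hat g_s'y_s)$ subject to

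$$
G\sum_{r\le s}v_r+Ey_s=a(t_s),\qquad Hv_s\le\hat b_s,\qquad Fy_s\le h(t_s),\qquad v_s\ge0 .
$$

We have dropped $y_0$, which has no cost and shares no constraint with another variable. Linear programming duality provides vectors $\alpha_s$, $\eta_s\ge0$, and $\gamma_s\ge0$ such that

$$
\hat c_s+G'\sum_{r\ge s}\alpha_r+H'\eta_s\ge0,\qquad \hat g_s+E'\alpha_s+F'\gamma_s=0, \tag{7}
$$

$$
V(AP(P))=-\sum_s\big(a(t_s)'\alpha_s+\hat b_s'\eta_s+h(t_s)'\gamma_s\big). \tag{8}
$$

Let $\mu_i$ be the unit mass at $t_i$, and let $\mu_{i-1/2}$ be the uniform probability measure on $(t_{i-1},t_i)$. Set

$$
\pi(t)=-\sum_s\alpha_s\,\mu_s((t,T]),\qquad \xi(t)=-\sum_s\gamma_s\,\mu_s((t,T]).
$$

On $[t_{i-1},t_i)$, let $\eta$ run linearly from $\eta_{i-1/2}$ to $\eta_i$, and put $\eta(T)=0$.

Then $\eta\ge0$, $\xi$ is nondecreasing and right continuous, and $\pi$ and $\xi$ vanish at $T$. The equations in (7) give $E'\pi(t)+F'\xi(t)=\sum_s\hat g_s\mu_s((t,T])=\int_t^Tg$. The function $c-G'\pi+H'\eta$ is affine on $[t_{i-1},t_i)$. Its limits at the two ends are nonnegative, by (7) with $s=i-\frac12$ and $s=i$. So the solution is feasible.

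Finally, $\int a\,d\mu_s=a(t_s)$, $\int h\,d\mu_s=h(t_s)$, and $\int_0^T b'\eta\,dt=\sum_s\hat b_s'\eta_s$. The value of the solution is therefore (8). □

**6. The algorithm of Luo and Bertsimas.** In the language of chains, the algorithm of [4, section 6] reads as follows.

**Algorithm $\mathcal A$.** Start from any chain $z$.

1. Replace $z$ by a KKT point of the same shape and no greater cost.
2. Purify $z$. If the result is not a KKT point for its shape, return to Step 1.
3. Form the doubled chain $\bar z$.
4. If $f(z)=V(AP(P))$, where $P$ is the partition of $z$, stop and output $z$.
5. Replace $z$ by a chain with the shape of $\bar z$ and strictly smaller cost, and return to Step 1.

*Remarks.*

1. The choices in Steps 1, 2, and 5 are arbitrary.
2. In [4] the loop also ends when the gap in (6) is at most a tolerance $\beta$. This can only shorten a run, so we take $\beta=0$.
3. A variant in [4] stops in Step 4 when $\bar z$ is a KKT point. If this test succeeds, then $f(z)=V(AP(P))$ by (6) and Lemma 4. If it fails, Step 5 is possible. The proofs below therefore cover the variant as well.

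**7. Convergence of the algorithm.** By (4), each block of a purified chain projects to a convex polygonal curve. Sliding a corner along an earlier edge, which has a smaller slope, reduces the area under that curve. The next proof shows that such a move is feasible as soon as a pattern of tight constraints repeats.

LEMMA 6. *A purified KKT point has at most $N=2^n+1$ edges in each block.*

*Proof.* Number the vertices of block $k$ as $z_0,\dots,z_q$, and assume $q\ge2$. The planar vectors $(\Delta_i,\ell_k(e_i))$ have nonnegative first coordinates. By (4) they are nonzero, and their slopes, taken in $[-\infty,+\infty]$, increase strictly with $i$. For $0<i<j<q$, the edge $e_{i+1}$ is neither the first nor the last, so its slope is finite. That slope is at most the slope of $e_j$ and is less than the slope of $e_{j+1}$. Hence

$$
(e_j+e_{j+1})\wedge e_{i+1}<0\qquad\text{for } 0<i<j<q. \tag{9}
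$$

Label each inner vertex $z_i$ with the inequalities of $K_k$ that are tight at $z_i$ and the inequalities of $C_k$ that are tight at $e_{i+1}$. Suppose that $z_i$ and $z_j$ have the same label, with $i<j$. Move $z_j$ to $z_j+\epsilon e_{i+1}$. For small $\epsilon>0$ the result is a chain:

- $z_j+\epsilon e_{i+1}\in K_k$, because $z_i+e_{i+1}\in K_k$ and every constraint tight at $z_j$, equations included, is tight at $z_i$;
- $e_j+\epsilon e_{i+1}\in C_k$, because $C_k$ is a convex cone;
- $e_{j+1}-\epsilon e_{i+1}\in C_k$, because every inequality tight at $e_{j+1}$ is tight at $e_{i+1}$.

By Lemma 3 and (9), the cost changes by a negative constant times $\epsilon$. This is impossible at a KKT point. So the $q-1$ labels are distinct, and $q-1\le2^n$. □

The main theorem of [4] follows.

THEOREM 1. *Under Assumption 1, every step of Algorithm $\mathcal A$ can be carried out, and the algorithm terminates whatever choices are made. Step 4 is reached at most $N^m2^{n(mN+1)}$ times.*

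*Proof.* Step 1 is possible by section 3.1. If the algorithm does not stop in Step 4, then Step 5 is possible by (6) and Lemma 4. Step 2 returns to Step 1 only after deleting a vertex, so that inner loop always ends.

The chains that reach Step 4 are purified KKT points with strictly decreasing costs. By Lemma 2, no two of them have both the same shape and the same tight inequalities. By Lemma 6, at most $N^m$ shapes occur. Each has at most $mN$ edges, and hence at most $n(mN+1)$ inequalities. □

**8. Structural and duality results.** We now derive the results of [4, section 8]. Let $z$ be the output of Algorithm $\mathcal A$, with partition $P=\{t_0,\dots,t_p\}$.

THEOREM 2. *Under Assumption 1, $f(z)=V(SCSCLP)=V(SCSCLP^*)$, and the dual has an optimal solution that is affine on each $[t_{i-1},t_i)$. Moreover, $z$ is a limit of proper chains. These give feasible solutions with piecewise constant controls whose costs tend to $V(SCSCLP)$.*

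*Proof.* Let $D$ be the value of the dual solution from Lemma 5. The stopping rule, Proposition 1, and Lemma 1 give

$$
f(z)=V(AP(P))\le D\le V(SCSCLP^*)\le V(SCSCLP)\le f(z).
$$

The approximation statement is Lemma 1. □

THEOREM 3. *In addition to Assumption 1, suppose that $E=I$ and that the feasible controls are uniformly bounded. Then $z$ is proper, so it defines an optimal solution with piecewise constant control. On each $(t_{i-1},t_i)$, the pair $(u,\dot y)$ is a convex combination of extreme points of*

$$
Q_i=\{(u,\dot y):\ Gu+\dot y=\dot a_k,\ Hu\le b_k,\ u\ge0,\ (F\dot y)_J\le(\dot h_k)_J\},
$$

*where $k$ is the block of $e_i$ and $J$ indexes the rows of $Fy\le h$ that are tight at $z_{i-1}$.*

*Proof.* Let $R$ bound the norm of the feasible controls. Then $\|U_i-U_{i-1}\|\le R\Delta_i$ in every proper chain, and by Lemma 1 in every chain. Since $E=I$, an edge of duration zero in any chain is the zero vector. Such an edge has a neighbor in its block, so (4) excludes it from $z$. Thus $z$ is proper.

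The polyhedron $Q_i$ contains no line. Each of its points is therefore a convex combination $x$ of extreme points plus a recession direction $r$ [9, Chapter 8]. Write $e_i=\Delta_i(1,x+r)$ accordingly. For small $\epsilon>0$, the point $z_{i-1}+\epsilon\Delta_i(0,r)$ lies in $K_k$. Inserting it after $z_{i-1}$ splits $e_i$ into $\epsilon\Delta_i(0,r)$ and $\Delta_i(1,x+(1-\epsilon)r)$, both in $C_k$. The first of these edges has duration zero, so $r=0$. □

The *generalized extreme points* of [4] are the images of the vertices of a standard-form polyhedron that maps linearly onto $Q_i$. They include every extreme point of $Q_i$, since the preimage of such a point is a nonempty face and so contains a vertex.

THEOREM 4. *Under Assumption 1, if $(SCSCLP)$ has an optimal solution, then it has one with $u$ constant and $y$ affine on each interval $[t_{i-1},t_i)$ of the final partition.*

*Proof.* Pair an optimal $(u,y)$ with the dual solution of Theorem 2. All three integrals in (1) vanish. Fix a nonempty interval $(t_{i-1},t_i)$ in block $k$. There, each component of $c-G'\pi+H'\eta$, $\eta$, and $\dot\xi$ is affine and nonnegative, so it is either identically zero or everywhere positive. The components of $u$, $b-Hu$, and $h-Fy$ paired with the positive ones vanish almost everywhere on the interval. Call these components *forced*.

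Replace $u$ on the interval by its mean. This preserves $U(t_{i-1})$, $U(t_i)$, the control constraints, and the forced zeros of $u$ and $b-Hu$. Since $y$ is bounded, it has a limit point at each end of the interval along times at which the forced components of $h-Fy$ vanish. Replace $y$ on the open interval by the linear interpolation of these two limit points. Then $(t,U(t),y(t))$ runs along a segment of $K_k$ on which those components vanish.

Do this on every interval, leaving the values at the times $t_i$ unchanged. The new solution is feasible and (1) is still zero, so it is optimal. Finally, replace its value at each $t_i$ by the right limit, or by the left limit at $T$. This preserves feasibility and cost. □

The feasible solutions of the form in Theorem 4 are the feasible points of a finite linear program. Its unknowns are the value of $u$ and the two end values of $y$ on each interval. So, once Algorithm $\mathcal A$ has stopped, $(SCSCLP)$ has a bounded measurable optimal solution if and only if this program has value $f(z)$. In that case the program produces one.

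The last sentence of [4, Theorem 7] says that the algorithm itself ends with a bounded optimal solution whenever one exists. The argument given there constructs a new solution on the final partition, as we have done, and this extra step cannot be omitted. Take scalar variables, $T=1$, $c(t)=t$, and all other data zero. Then $u=0$ is optimal. The chain $(0,0,0),\ (0,1,0),\ (1,1,0)$ has cost $0$, so it minimizes $f$ and is a KKT point. It is purified because $e_1\wedge e_2=1$, and $V(AP(P))=0$ by (5). The algorithm may therefore stop at this chain, which represents an impulse at time $0$.
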